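# Data Association Aware POMDPs with a Fixed Hypothesis Budget: Powers of Two Collapse, Odd Primes Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract**—An agent with ambiguous data associations commonly limits its computation by keeping the $K$ most probable association hypotheses. We ask how many hypotheses this budget is worth in the long run. For an agent that occasionally receives an exact fix of its state, the answer depends on the arithmetic of $K$. The survivors form equally sized groups of near-duplicates, and the number of groups is an odd divisor of $K$. Every power of two is therefore asymptotically equivalent to a single hypothesis. An odd prime budget never degenerates, and no other budget above one has this property in every model of our class. In a linear Gaussian navigation problem, three hypotheses earn a strictly larger long-run reward than 1024. In the same problem, a small loss per step requires a budget exponential in the horizon, although the exact belief never has more than two distinct components.

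## I. INTRODUCTION

A robot that cannot tell which landmark produced a measurement must carry several explanations of its past. Their number grows exponentially, so most are discarded. Barenboim, Lev-Yehudi and Indelman [1] bound the resulting loss of value in a partially observable Markov decision process (POMDP) by the accumulated weight of the discarded hypotheses. One of their baselines keeps a fixed number $K$ of hypotheses, with $K$ tuned over $\{1,3,10\}$. Under persistent ambiguity such a rule keeps discarding weight, and the bound eventually becomes uninformative. What does the budget buy after that?

Consider two hypotheses that disagree only about a landmark seen before the robot's last position fix. They make the same predictions from then on, so the difference $g$ between their log-weights is frozen. A pair with a small difference $g$ is created with probability of order $g$, and its descendants can fill the list with copies of the pair. If $K$ is even, pruning keeps or discards whole pairs, and this arrangement lasts about $1/g$ steps. Rarity and lifetime cancel, and summing over all scales of $g$ gives a divergence. The robot ends up spending half of its budget on duplicates, and the argument then applies again to $K/2$. If $K$ is odd, pruning must cut through a pair, which gives the robot a way out.

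Our contributions are the following: (a) we define the long-run effective budget and prove that it is an odd divisor of $K$, so that powers of two reduce to the greedy single-hypothesis filter; (b) we prove that an odd prime budget stays fully effective; (c) for each odd composite budget we construct a model in which it degenerates, which completes the classification; (d) we derive the consequences for reward in a navigation problem, including a loss bound from below that is uniform in $K$. All proofs are in the supplementary material that follows the conclusions.

## II. RELATED WORK

Keeping the best few hypotheses is standard in multiple hypothesis tracking [2], [3], in sequential decoding [4] and in data association aware planning [5]. The guarantees of [1] apply to any pruning rule, but they are upper bounds over a finite horizon. Duran-Martin [6] justifies keeping the $K$ heaviest paths through a bound on one-step prediction error. Neither work describes what repeated pruning does over long times.

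It has long been recognized that similar hypotheses waste space, which motivates merging and $N$-scan pruning [2], [3]. Randomized selection is another alternative [7]. Beam search is also known to be non-monotone in its width on individual instances [8]. To our knowledge, no earlier work finds the long-run number of useful hypotheses or any dependence on the divisors of $K$.

The closest long-time theory is that of branching random walks with selection. There, offspring receive independent increments, and Bérard and Gouéré [9] prove that the speed is nondecreasing in the population size and converges to the unpruned speed. After a fix, all of our hypotheses receive the *same* increments, and performance is neither monotone in $K$ nor convergent to the optimum. Our tightness argument follows their diameter estimate. The balance between rare creation and long lifetime is the mechanism of Bouchaud's trap model [10]. The iteration $n\mapsto K\bmod n$ in our proofs is familiar from Pierce expansions [11].

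## III. PRELIMINARIES

### A. Mixture Beliefs and Fixes

As in [1], let $x_j$ be the state, $H_j$ the history of actions and observations, and $\beta_j$ the unknown source of observation $j$. The belief is
$$
\mathbb P(x_j\mid H_j)=\sum_{\beta_{1:j}}\mathbb P(\beta_{1:j}\mid H_j)\,\mathbb P(x_j\mid\beta_{1:j},H_j).
$$
A sequence $\beta_{1:j}$ is a *hypothesis*. Its *cost* is the negative logarithm of its weight, up to a constant common to all hypotheses.

A *fix* is an observation that reveals the current state. It reweights the hypotheses but need not identify past associations. Fixes divide time into *cycles*, each consisting of one or more ambiguous observations followed by a fix. The *shape* of a cycle specifies its number of ambiguous observations and the number of candidate sources for each, which is at least two. There are finitely many possible shapes.

A *string* $\sigma$ assigns sources to the first few observations of a cycle. Let $s(\sigma)$ be the negative log joint likelihood of $\sigma$ and those observations, given the preceding fix. For a complete string, let $f(\sigma)$ also include the likelihood of the closing fix. A hypothesis that enters the cycle with cost $y$ and follows $\sigma$ has cost $y+s(\sigma)$ when pruning takes place, and cost $y+f(\sigma)$ after the fix.

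### B. Regular Models

For distinct strings of equal length, call $s(\sigma)-s(\sigma')$ a *pruning difference*. For distinct complete strings, call $f(\rho)-f(\rho')$ a *final difference*. A model, under a given policy, is *regular* if the shapes and differences of successive cycles are independent and identically distributed and the following hold.

- **(A1)** Given the shape, every pruning difference and every final difference has a bounded density.
- **(A2)** Given the shape, any pruning difference and any final difference have a bounded joint density. So do $f(\rho)-f(\rho')$ and $f(\rho)-f(\rho'')$ for distinct $\rho,\rho',\rho''$.
- **(A3)** With positive probability a cycle is *simple*, meaning that it has one ambiguous observation with two sources. In that case $(s,u)\triangleq(s(2)-s(1),f(2)-f(1))$ has a density bounded away from zero on each bounded subset of $\mathbb R^2$.

Section VI verifies these conditions in a linear Gaussian problem, under every policy.

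## IV. PRUNING WITH A FIXED BUDGET

Algorithm 1 states the rule. Hypotheses represent entire association histories, as in [1], and are not merged. The case $K=1$ is the *greedy* filter.

> **Algorithm 1** Top-$K$ pruning, one cycle
> 1. For each ambiguous observation, extend every hypothesis by every source, update the costs, and keep the $K$ cheapest extensions.
> 2. At the fix, update the costs of the survivors.
> 3. At every step, form the belief from the survivors' normalized weights.

Starting from one hypothesis, the list is full after $r\triangleq\lceil\log_2K\rceil$ cycles. From then on we record it at each fix, sorted and shifted as
$$
y=(0=y_1\le y_2\le\dots\le y_K).
$$
This defines a Markov chain $Y_0,Y_1,\dots$. Write $D(y)=y_K$ for the spread and $m(y)=\min_i(y_{i+1}-y_i)$ for the smallest gap.

For $d\mid K$, let $U_d$ be the set of lists in which every value occurs exactly $d$ times. On $U_d$, Algorithm 1 is the top-$(K/d)$ filter with each hypothesis stored $d$ times. The actual chain stays in $U_1$ almost surely, but it may spend most of its time near another $U_d$. To capture this, call any weak limit point of
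$$
\mu_T\triangleq\frac1T\sum_{t<T}\operatorname{Law}(Y_t)
$$
a *limit law*.

**Proposition 1.** *In a regular model, $(\mu_T)$ is tight. Every limit law is invariant and is carried by $\bigcup_{d\mid K}U_d$. Its restriction to $U_d$ corresponds to an invariant measure of the top-$(K/d)$ chain on lists with distinct entries.*

We define the *effective budget* to be $K/d$ on $U_d$. It is a random variable under each limit law.

## V. MATHEMATICAL ANALYSIS

Throughout this section the model is regular.

### A. Even Budgets

With an even budget, the best hypothesis almost always has a near-duplicate.

**Theorem 1.** *Let $K$ be even and $\gamma>0$. For any initial law, the expected number of times $t<T$ at which the second entry of $Y_t$ is at least $\gamma$ is $O(T/\log T)$. Consequently, for every $K$, the effective budget is almost surely an odd divisor of $K$ under every limit law.*

This statement about weights has an exact counterpart for beliefs.

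**Corollary 1.1.** *Let $K=2^ak$ with $k$ odd. In all but an expected $o(T)$ of the first $T$ cycles, the belief over the current state has at most $k$ distinct components at every step. If $k=1$, then in all but an expected $o(T)$ cycles it equals the greedy belief, computed from the same history, at every step.*

### B. Odd Budgets

A group of $n$ near-duplicates can be cut down to $K\bmod n$ members. For prime $K$ this can be repeated until one member is left, unless the group is the whole list. When $K\ge3$, that exception requires two coincidences, which makes it rare enough.

**Theorem 2.** *Let $K$ be an odd prime. The chain has a unique invariant law $\pi$ on $U_1$, and $\mu_T\to\pi$. Thus the effective budget is $K$. Moreover,*
$$
\pi(m<g)\le C\sqrt g\qquad\text{for all }g>0.
$$
*The constant $C$ depends only on $K$, the shapes, the bounds in (A1) and (A2), and the probability and law of a simple cycle.*

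Oddness alone is not enough. A group whose size properly divides $K$ is protected from pruning, and it can grow tighter faster than it is destroyed.

**Theorem 3.** *For every odd composite $K$ there is a regular model in which the effective budget is at most $K/3$ under every limit law.*

**Corollary 3.1.** *A budget $K\ge2$ has effective budget $K$ in every regular model if and only if $K$ is an odd prime.*

## VI. NAVIGATION EXAMPLE

A robot on a line observes one of two indistinguishable landmarks at known positions $l_1\ne l_2$:
$$
x_j=x_{j-1}+a_{j-1}+w_j,\qquad z_j=l_{\beta_j}-x_j+v_j .
$$
The sources are independent and uniform. The noises are independent centered Gaussians with positive variances $\Sigma_w$ and $\Sigma_v$. After $\tau$ such steps the robot moves once more and measures its position exactly. The lengths $\tau\ge1$ are bounded, identically distributed and independent of everything else, with $\mathbb P(\tau=1)>0$.

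**Proposition 2.** *If $\tau\equiv1$ or $\Sigma_w\ge\Sigma_v$, this model is regular under every policy.*

Now take $\tau\equiv1$, real actions and reward $-x_j^2$. Actions do not affect information and can be undone at no cost, so the optimal action is minus the mean of the belief. Let the robot start from a known position and apply this rule to its top-$K$ belief. Let $L_K(T)$ be its expected loss per cycle over $T$ cycles, relative to the optimal policy. The greedy loss $L_1>0$ does not depend on $T$.

**Theorem 4.** *We have $L_K(T)\le L_1$ for all $K$ and $T$. In addition:*

*(a) if $K$ is a power of two, then $L_K(T)\to L_1$;*

*(b) if $K$ is an odd prime, then $\limsup_T L_K(T)<L_1$;*

*(c) there are $c,C>0$, independent of $K$, such that $L_K(T)\ge c$ whenever $T\ge\max(1,C\log K)$.*

Powers of two thus attain the worst long-run loss of any budget. The order $\log K$ in (c) is optimal, because nothing is pruned while $T\le\log_2K$.

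## VII. CONCLUSIONS

The long-run worth of a fixed hypothesis budget is governed by its divisors. Factors of two are always lost to near-duplicates, and the odd primes are exactly the budgets above one that are preserved in every regular model.

These results concern pruning without merging, and the proofs use exact fixes. We do not treat models in which hypotheses only approach each other gradually. The collapse may also be slow: Theorem 1 gives a logarithmic rate for the first halving, and we have no rate for the later ones. In particular, we do not claim to explain the short experiments of [1]. Extending the classification to gradual forgetting is a natural next step.

## SUPPLEMENTARY MATERIAL: PROOFS

We assume $K\ge2$. Unless stated otherwise, positive constants $c,C$ may depend on $K$ and the model and may change between occurrences. We use two standard facts [12], [13].

- For a Feller chain, every weak limit point of the time-averaged laws is invariant.
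- (Kac) If $\pi$ is an invariant probability law and $\pi(S)>0$, then from $\pi(\cdot\mid S)$ the $j$-th return time to $S$ has mean at most $j/\pi(S)$.

### A. Basic Properties

Given a list $y$, a cycle has a *pruning collision of width $g$* if
$$
|y_i+s(\sigma)-y_j-s(\sigma')|\le g
$$
for some $i,j$ and distinct strings of equal length. *Final collisions* are defined with $f$ in place of $s$. By (A1) and a union bound, uniformly in $y$ and the shape,
$$
\mathbb P(\text{a collision of width }g)\le Cg. \tag{1}
$$
Hence hypotheses with different strings almost surely never tie. We break ties within a string by rank in $y$. It follows that each $U_d$ is absorbing and evolves as the top-$(K/d)$ chain. It also follows that the update is almost surely continuous at any given $y$, so the chain is Feller.

For tightness, let $R$ be the largest absolute pruning or final difference in a cycle. In one step, the cost increments of any two hypotheses differ by at most $2R$. Suppose $j$ hypotheses are within $h$ of the best. After an ambiguous observation, at least $\min(2j,K)$ survivors are within $h+2R$ of the best, and a fix adds at most another $2R$. After $r$ cycles, $D$ is therefore bounded by a finite random variable whose law does not depend on the initial list.

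In a simple cycle with $s>0$, the candidate $y_j+s$ survives exactly when $y_j+s<y_{K+1-j}$. Before sorting and shifting, the new list is thus
$$
\{y_1,\dots,y_{K-b}\}\cup\{y_1+u,\dots,y_b+u\},\qquad
b=\#\{j:y_j+s<y_{K+1-j}\}\le K/2. \tag{2}
$$

For $0<\gamma\le1$ put $\eta=2^{-r-1}\gamma$. Let $G_\gamma$ be the event that the next $r$ cycles are simple, with $s_i$ and $u_i$ both within $\eta/(10r)$ of $2^{i-1}\eta$. By (A3), $\mathbb P(G_\gamma)>0$. For $j=\sum_i j_i2^{i-1}$ with binary digits $j_i$, put $c_j=\sum_i j_iu_i$. By convention $y_{K+1}=\infty$.

**Lemma 1 (copying).** *Suppose $y_n\le\eta/2$ and $y_{n+1}\ge\gamma$. On $G_\gamma$, the list after $r$ cycles consists of the first $K$ numbers $c_j+y_l$, $l\le n$, in lexicographic order of $(j,l)$. All are below $\gamma/2$, and entries with different $j$ are at least $0.3\eta$ apart.*

*Proof.* Normalize the increment of source 1 to zero. Give a descendant of $y_l$, $l\le n$, the label $(j,l)$, where the digits of $j$ record its choices so far. At every step its cost is within $\eta/10$ of $j\eta+y_l$. These costs are therefore ordered lexicographically, have the stated separation, and are below $\gamma/2$. All other costs are at least $\gamma$. A parent's label never comes after its child's, so by induction the first $\min(K,2^in)$ labels are present after $i$ cycles. ∎

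**Lemma 2 (remainder).** *Under the assumptions of Lemma 1, suppose $n'=K\bmod n>0$. With probability at least $c(\gamma)>0$, the list $y'$ after $r+1$ cycles has $y'_{n'+1}\ge1$.*

*Proof.* Let $y$ now be the list produced by Lemma 1. Its last $n'$ entries form an incomplete copy, so $y_K-y_{K-n'}\ge0.3\eta$. Take a simple cycle with $s\in(y_{K-n'},y_K)$ and $u\in[-2,-1]$. In (2) we have $1\le b\le n'$, and every unshifted entry is at least 1 above the new minimum. ∎

### B. Proof of Proposition 1

Tightness and invariance follow from Part A. Let $U=\bigcup_{d\mid K}U_d$, and let $n$ be the multiplicity of 0 in a list. Take $\gamma=\min(1,y_{n+1})$. If $n\mid K$, Lemma 1 leads to $U_n$ with positive probability. Otherwise Lemma 2 strictly reduces $n$ with positive probability. Thus, with $P$ the transition kernel and $N=K(r+1)$, we have $P^N(y,U)>0$ for every $y$.

Since $U$ is absorbing, an invariant law $\mu$ satisfies
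$$
\mu(U)=\mu(U)+\int_{U^c}P^N(y,U)\,d\mu(y).
$$
So $\mu(U^c)=0$. The sets $U_d$ are disjoint and absorbing, so each restriction of $\mu$ is invariant. ∎

### C. Proofs of Theorem 1 and Corollary 1.1

Assume $\gamma\le1$, and let constants depend on $\gamma$. Put $S=\{y_2\ge\gamma\}$ and $N_T=\sum_{t<T}\mathbb P(Y_t\in S)$. Define the set of paired lists
$$
A_g=\{y:\ y_{2i}-y_{2i-1}=y_2\in(g/2,g]\text{ and }y_{2i}<y_{2i+1}\text{ for all }i\le K/2\}.
$$
We consider only $g\le g_0$, where $g_0\le\eta/2$ is a sufficiently small constant. Then $A_g\cap S=\emptyset$.

*Entering $A_g$.* From $S$, a simple cycle with $s\in(0,\gamma)$ and $u\in(g/2,g]$ produces the entries $0$ and $u$, with all others at least $\gamma$. Lemma 1 with $n=2$ then leads to $A_g$. So $A_g$ is reached in $r+1$ cycles with probability at least $cg$.

*Staying in $A_g$.* In a cycle without collisions of width $g$, the descendant pairs occupy disjoint intervals at every step. Since $K$ is even, only whole pairs survive, and the list remains in $A_g$. By (1), with $C\ge1$, it remains there for $H=\lfloor1/(2Cg)\rfloor$ cycles with probability at least $1/2$.

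*Counting.* Let $B_t$ be the event that $Y_t\in S$ and $Y_{t'}\in A_g$ throughout the interval $t+r<t'\le t+r+H$. Then $\mathbb P(B_t)\ge cg\,\mathbb P(Y_t\in S)$. Among the events $B_t$ that occur, no starting time lies in the interval of another. Hence any $t'$ lies in at most $r+1$ of their intervals. For $1/T\le g\le g_0$ we have $H\le T$, and therefore
$$
\sum_{t'<2T+r}\mathbb P(Y_{t'}\in A_g)\ge\frac{H}{r+1}\sum_{t<T}\mathbb P(B_t)\ge cN_T .
$$
The sets $A_g$ for $g=g_0,g_0/2,\dots$ are disjoint. Summing over those with $g\ge1/T$ gives $cN_T\log_2(g_0T)\le2T+r$, which is the claimed bound.

Starting from an invariant law $\pi$ gives $N_T=T\pi(S)$. Thus $\pi(y_2\ge\gamma)=0$ for every $\gamma>0$, and an even budget has no invariant law on $U_1$. Applying this to each even $K/d$ in Proposition 1 proves Theorem 1. ∎

For the corollary, split the ranks into $k$ consecutive blocks of size $2^a$, and let $w(y)$ be the largest diameter of a block. The function $w$ is continuous and vanishes almost surely under every limit law. By tightness,
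$$
\frac1T\sum_{t<T}\mathbb E\min(1,Cw(Y_t))\to0 .
$$
By (1), all but an expected $o(T)$ cycles have no pruning collision of width $w(Y_t)$.

In such a cycle, group the candidates by block and string. Groups with different strings occupy disjoint intervals, and groups with the same string are ordered by rank. So exactly $k$ whole groups survive each pruning. The conditional belief over the current state depends only on the string, which proves the first claim. If $k=1$, the competing groups are translates of one block. The survivor is then the group with the smallest $s(\sigma)$, which is the greedy choice. ∎

### D. Proof of Theorem 2

Write $\bar D=\min(D,1)$.

*Step 1: separating the entries.* We claim there are constants $N$, $c$ and $g_0<1$ such that, from any $y$, the chain reaches $\{m>g_0\}$ within $N$ cycles with probability at least $c\bar D(y)$.

Say that a list has type $(n,\gamma)$, where $1\le n<K$, if $y_{n+1}\ge\gamma$. A simple cycle with $s\in(0,\bar D)$ and $u\in[-2,-1]$ has probability at least $c\bar D$ and produces type $(K-1,1)$. From type $(n,\gamma)$ there are three cases.

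- If $y_n>\eta/2$, then $n\ge2$ and the list already has type $(n-1,\eta/2)$.
- If $y_n\le\eta/2$ and $n\ge2$, then $n\nmid K$ because $K$ is prime. Lemma 2 produces type $(K\bmod n,1)$.
- If $n=1$, Lemma 1 produces a list with $m\ge0.3\eta$.

The index $n$ strictly decreases, so only finitely many values of $\gamma$ can arise. The claim follows.

*Step 2: one small gap.* Condition on $Y_0\in U_1$. For $g\le g_0$ put $\chi_g=\mathbf 1\{g\ge m(Y_0)\}$. Survivors with the same string keep their previous distance. Entering $\{m\le g\}$ therefore requires a final collision of width $g$, which has probability at most $Cg$. The number of exits from this set is at most the number of entries plus $\chi_g$. Each exit lies within the next $N$ cycles of at most $N$ times $t$. Step 1 now gives
$$
\sum_{t<T}\mathbb E\big[\bar D(Y_t)\mathbf 1\{m(Y_t)\le g\}\big]\le C(gT+\chi_g). \tag{3}
$$

*Step 3: a small spread.* Let $Q_g=\{g/2<D\le g\}$. Consider a cycle that enters $Q_g$ from $y\notin Q_g$. Its survivors use at least two strings, since otherwise the list is unchanged.

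Suppose they use exactly two. Since $K\ge3$, two survivors share a string, so $m(y)\le g$. There is also a final collision of width $g$. Finally, some pruning difference has absolute value at most $D(y)$, since otherwise all $K$ hypotheses would follow the greedy string. By (A1) and (A2), this case has probability at most $Cg\bar D(y)\mathbf 1\{m(y)\le g\}$.

Suppose they use at least three strings $\rho,\rho',\rho''$. Then $f(\rho)-f(\rho')$ and $f(\rho)-f(\rho'')$ are each within $g$ of a number $y_i-y_j$. By (A2), this case has probability at most $Cg^2$.

By (3), the expected number of entries into $Q_g$ in $T$ cycles is at most $C(g^2T+g\chi_g)$. The first move of Step 1 leaves $Q_g$ with probability at least $cg$, and exits exceed entries by at most $\chi_g$. Hence
$$
\sum_{t<T}\mathbb P(Y_t\in Q_g)\le C(gT+\chi_g/g).
$$
Since $D(Y_t)>0$ almost surely, summing over $g=h,h/2,\dots$ gives, for $h\le g_0$,
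$$
\sum_{t<T}\mathbb P(D(Y_t)\le h)\le C\big(hT+1/m(Y_0)\big). \tag{4}
$$

*Step 4: conclusion.* We have
$$
\mathbf 1\{m\le g\}\le\mathbf 1\{D\le h\}+h^{-1}\bar D\,\mathbf 1\{m\le g\}.
$$
Take $h=\sqrt g$ and apply (3) and (4). Removing the conditioning by the reverse Fatou lemma gives $\limsup_T\mu_T(m\le g)\le C\sqrt g$ for $g\le g_0^2$, and for all $g$ after enlarging $C$. Since $\{m<g\}$ is open, every limit law satisfies the stated bound and is carried by $U_1$.

If there were two invariant laws on $U_1$, the positive and negative parts of their difference would give two mutually singular ones. There would then be $y,y'\in U_1$ and a set $B$ with $P^r(y,B)=1$ and $P^r(y',B)=0$. But for small $\gamma$, Lemma 1 with $n=1$ sends both lists to the same list on $G_\gamma$. The invariant law on $U_1$ is therefore unique, and $\mu_T$ converges to it. ∎

### E. Proof of Theorem 3

Write $K=nk$, where $k$ is an odd prime and $n\ge3$.

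*Step 1: the model.* With probability $1/2$, a cycle is the simple Gaussian cycle of Section VI. Otherwise it is a *wide* cycle, with one observation and $k$ sources, defined as follows.

Let $p$ be uniform on a small ball around the center of the probability simplex in $\mathbb R^k$. Let $p'=p+\zeta$, where $\zeta$ lies in the centered ball of the same radius in $\{\sum_j\zeta_j=0\}$. Choose the radius so that all log-ratios of coordinates of $p$, and of $p'$, are at most $1/2$. Put
$$
E_h=\{x:\ x_1\ge x_2\ge x_j\text{ for all }j\ge3,\ \log(x_1/x_2)\le h\}.
$$
Given $p$, let $\zeta$ have density on its ball proportional to
$$
1+\Lambda\mathbf 1\{p+\zeta\in E_\theta\}+\Lambda\mathbf 1\{p-\zeta\in E_\theta\}.
$$
We will choose $\Lambda$ large, and then $\theta\le1/2$ small. The density is even in $\zeta$, so $\mathbb E[p'\mid p]=p$.

To realize this cycle, draw a fresh state coordinate $p'$ and draw the source from the distribution $p'$. Let the observation be $p$, drawn from its conditional law given $p'$, and let the fix reveal $p'$. Up to common constants, $s(j)=-\log p_j$ and $f(j)=-\log p'_j$.

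The pair $(p,p')$ has a bounded density, supported away from the boundary of the simplices. So the model is regular, with bounds uniform in $\theta$ for fixed $\Lambda$. The law of the pruning differences depends on neither $\Lambda$ nor $\theta$.

Within the support of $p'$, the volume of $E_h$ is $O(h)$, and within any fixed neighborhood of the center it is at least of order $h$. Thus the cycle law tends in total variation, as $\theta\to0$, to the law with uniform $\zeta$, which we call the base model. In the base model the density of $p'$ is bounded below near the center. So for sufficiently small $\theta$,
$$
\mathbb P(p'\in E_h)\ge c_1\Lambda h\qquad(h\le\theta), \tag{5}
$$
with $c_1$ independent of $\Lambda$ and $\theta$.

*Step 2: an auxiliary chain.* Run a top-$k$ chain $\tilde y$ on the same cycles. Let $\pi_\theta$ be its invariant law from Theorem 2, and let $\pi_0$ be that of the base model.

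For fixed $\Lambda$, the spread bound in Part A and the gap bound in Theorem 2 are uniform in $\theta$. Hence $(\pi_\theta)$ is tight, and its limit points as $\theta\to0$ are carried by $U_1$. They are invariant for the base model, by total variation convergence and the Feller property. Uniqueness gives $\pi_\theta\to\pi_0$.

Put $c_0=\pi_0(\tilde y_2>1)$. This is positive, because from any list in $U_1$ a simple cycle can have $b=1$ and $u<-1$. For small $\theta$ we therefore have $\pi_\theta(\tilde y_2>1)\ge c_0/2$.

Start a new *round* whenever $\tilde y_2>1$ and the next cycle is wide. That cycle keeps exactly the $k$ children of the leader, so the auxiliary chain forgets its past. By Kac's bound, applied to the list together with the next shape, a round has mean length at most $4/c_0$.

*Step 3: the top-$K$ list follows the auxiliary list.* Suppose that at the start of a round the top-$K$ list satisfies
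$$
y_{n+1}>1,\qquad V\triangleq y_1+\dots+y_n\le\theta. \tag{6}
$$
The first cycle keeps exactly the $nk$ children of $y_1,\dots,y_n$. After it, with $V$ still denoting its value at the start of the round,
$$
\tilde y_{\lceil i/n\rceil}\le y_i\le\tilde y_{\lceil i/n\rceil}+V\qquad(1\le i\le K). \tag{7}
$$

Say that the round *fails* if one of its later cycles has a pruning collision of width $V$ for $\tilde y$. Whether a cycle belongs to the round is decided before its scores are drawn. By (1) and Step 2, failure has probability at most $C_2V$, with $C_2$ independent of $\Lambda$ and $\theta$.

In the absence of such a collision, the top-$K$ rule keeps whole blocks of $n$ consecutive ranks, namely those corresponding to the auxiliary survivors. Sorting preserves coordinatewise inequalities, so (7) persists. Every surviving string carries ranks $1,\dots,n$. Hence the two lists have the same minimum, and none of $y_2,\dots,y_n$ increases. If the round does not fail, (6) therefore holds at the next round, with no larger $V$.

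Say that the round *contracts* if its first cycle has $p'\in E_{y_n/2}$. The new list then contains $y_1,\dots,y_{n-1}$ and a further entry at most $y_n/2$. Since $y_n\ge V/n$, this multiplies $V$ by at most $\lambda=1-1/(2n)$. By (5), contraction has probability at least $c_1\Lambda V/(2n)$.

Choose $\Lambda$ so that $c_1\Lambda/(2n)\ge4nC_2$, and then choose $\theta$ as required above. The next round that contracts or fails is then a failure with probability at most $1/(4n)$. So with probability at least $(1-1/(4n))^j$, either no failure ever occurs or $j$ contracting rounds are completed before the first failure. After $j$ contractions, each round fails with probability at most $C_2\theta\lambda^j$. The expected time to failure is thus at least
$$
\frac{(1-1/(4n))^j}{C_2\theta\,(1-1/(2n))^j}
$$
for every $j$, and so it is infinite.

*Step 4: no invariant law on $U_1$.* Suppose the top-$K$ chain had such a law $\pi$. Choose $\gamma\le\theta/n$ with $\pi(S)>0$, where $S=\{y_2\ge\gamma\}$. From $S$, Lemma 1 applied to the first entry produces distinct entries below $\gamma/2$. A simple cycle with $b=n$ and $u<-1$ then has positive probability, and it produces (6) with $y_2<\gamma$.

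If the next cycle is wide, start the auxiliary chain at any list with $\tilde y_2>1$. By Step 3, the top-$K$ chain avoids $S$ until a failure occurs. Its first visit to $S$ after time $r+1$ therefore has infinite mean. This visit occurs no later than the $(r+2)$-th return to $S$, which contradicts Kac's bound.

By Proposition 1, every limit law is carried by sets $U_d$ with $d>1$. Since $d$ divides the odd number $K$, we have $d\ge3$. ∎

Corollary 3.1 follows from Theorems 1–3 and the existence of a regular model, which we prove next.

### F. Proof of Proposition 2

Subtract from a cycle's measurements the known contributions of the previous fix and the actions. The resulting vectors are independent and identically distributed across cycles, under any policy. Given the true string $\sigma$, such a vector is Gaussian with mean $(l_{\sigma_1},\dots,l_{\sigma_\tau},0)$ and a nonsingular covariance that does not depend on $\sigma$.

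All pruning and final differences are therefore nonconstant affine functions of a finite mixture of nondegenerate Gaussians. This gives (A1). Conditions (A2) and (A3) follow once the relevant pairs of linear parts are shown to be linearly independent.

For two final differences among three strings, this holds because three distinct vertices of a cube are never collinear.

A pruning difference does not involve the fix coordinate. In a final difference, the coefficient of that coordinate is a nonzero multiple of the difference between the two predicted positions, which is
$$
(l_1-l_2)\sum_{j\le\tau}\epsilon_j\kappa_j\prod_{j<i\le\tau}(1-\kappa_i).
$$
Here $\kappa_j\in(0,1)$ are the Kalman gains, and the $\epsilon_j\in\{0,\pm1\}$ are not all zero. The sum is nonzero if $\tau=1$. If $\Sigma_w\ge\Sigma_v$, then every $\kappa_j\ge1/2$. The terms before index $j$ have total absolute value less than $\prod_{i\ge j}(1-\kappa_i)\le\kappa_j\prod_{i>j}(1-\kappa_i)$. The last nonzero term therefore dominates, and the sum is again nonzero. ∎

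### G. Proof of Theorem 4

Pad incomplete lists with infinite costs, and label the sources in each cycle so that $s\ge0$. Formula (2) still applies, and $b=b(s)$ is nonincreasing. Put $F_j=\sum_{i\le j}e^{-y_i}$. The exact and pruned probabilities of the less likely source are
$$
q=\frac{e^{-s}}{1+e^{-s}},\qquad \bar q=\frac{e^{-s}F_b}{F_{K-b}+e^{-s}F_b}\in[0,q].
$$
Let $\xi>0$ be the constant distance between the two conditional means. The conditional expected loss in the cycle is $\xi^2(q-\bar q)^2$. The greedy filter has $\bar q=0$, so $L_K(T)\le L_1$.

(a) The loss is bounded, so the claim follows from Corollary 1.1.

(b) The improvement over the greedy filter is $\xi^2\bar q(2q-\bar q)\ge\xi^2\bar q^2$. With probability at least $c\bar D(y)$ we have $s<\bar D(y)$, and then $b\ge1$ and $\bar q\ge1/(eK)$. By Theorem 2, the time average of $\mathbb E\bar D(Y_t)$ tends to $\int\bar D\,d\pi>0$.

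(c) All constants here are independent of $K$. The potential $\log F_K$ lies in $[0,\log K]$. By (2), its increment in one cycle is at least
$$
\log\frac{F_{K-b}+e^{-u}F_b}{F_K\max(1,e^{-u})}\ \ge\ -\log2-|u|, \tag{8}
$$
because $F_{K-b}\ge F_K/2$. Let $h=\mathbb E\log(1+e^{-|u|})>0$. Choose $\varepsilon\in(0,1)$ small, and then $M$ large, so that $e^{-M}\le\varepsilon/2$ and
$$
\log(1-\varepsilon)+\mathbb E\big[\log(1+e^{-|u|});\,s\le M\big]-\mathbb E\big[\log2+|u|;\,s>M\big]\ge h/2 .
$$

Call a list *crowded* if $F_{b(M)}<(1-\varepsilon)F_K$. For an uncrowded list and $s\le M$, we have $F_{K-b}\ge F_b\ge(1-\varepsilon)F_K$. The left side of (8) is then at least $\log(1-\varepsilon)+\log(1+e^{-|u|})$. The expected increment from an uncrowded list is therefore at least $h/2$.

From a crowded list the expected increment is at least $-B$, where $B=\log2+\mathbb E|u|<\infty$. If $N$ is the expected number of crowded lists in the first $T$ cycles, then
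$$
\log K\ge(h/2)(T-N)-BN .
$$
Hence $N\ge cT$ once $T\ge(4/h)\log K$.

Now consider a crowded list and $s\in[M,M+1]$, an event of fixed positive probability. By the definition of $b$,
$$
F_K-F_{K-b}=\sum_{j\le b}e^{-y_{K+1-j}}\le e^{-s}F_b\le(\varepsilon/2)F_K .
$$
Also $F_b<(1-\varepsilon)F_K$. Therefore
$$
\frac{F_b}{F_{K-b}}\le\frac{1-\varepsilon}{1-\varepsilon/2}\le1-\frac\varepsilon2 .
$$
Since $s\le M+1$, this bounds $q-\bar q$ below by a positive constant. Each crowded list thus contributes a constant expected loss, and $L_K(T)\ge c$. ∎
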